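# Compressing gradients by mispredicting on purpose: the limits of prediction for Top-$K$ momentum-SGD under independent Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding lowers the communication cost of distributed momentum-SGD. Adikari and Draper demonstrated this with two simple predictors and anticipated that better ones exist. We determine how much better a predictor can be when the quantizer is Top-$K$, the gradient noise is Gaussian and independent across components and iterations, and performance is measured by mean squared quantization error. Without error-feedback, and with zero-mean gradients of equal variance, their linear predictor is exactly optimal. With error-feedback we study long runs with $K/d\to0$, fixed momentum, a constant learning rate, noise levels in a fixed positive range, and a negligible true gradient. Their Est-$K$ predictor then has asymptotic error $\sigma_{\rm rms}^2d/(6K)$ per component, the same as no prediction. The best predictor has error $\sigma_{\rm avg}^2d/(6K)$. Here $\sigma_{\rm rms}$ and $\sigma_{\rm avg}$ are the quadratic and arithmetic means of the noise levels, whose ratio can be arbitrarily large. The optimum is attained by a predictor that knows the noise levels and makes rare, deliberate errors to steer Top-$K$. The lower bounds hold for every objective function.

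## I. Introduction

When a large model is trained on many workers, exchanging updates can take longer than computing them. Top-$K$ sparsification addresses this by sending only the $K$ largest of the $d$ components of each update. The fraction sent can be tiny. One experiment in [1] uses $d\approx1.6$ million and $K/d=1.2\times10^{-4}$, or about 190 components per iteration.

Adikari and Draper [1] observed that momentum makes consecutive updates similar, and placed a predictor in front of the quantizer. At equal test accuracy, a linear predictor lowered the rate of Top-$K$ without error-feedback from 12 to 0.6 bits per component. With error-feedback, their Est-$K$ predictor lowered it from 0.0056 to 0.0031 bits. They left open what more advanced predictors could achieve.

This is more than an estimation problem, because Top-$K$ ranks components by their *prediction errors*. The predictor therefore influences which components it will see next, and a poor prediction may be worth making. In this paper we bound all such strategies from below and give predictors that meet the bounds.

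### A. Related work

Analyses of error-feedback usually treat Top-$K$ as a contraction with parameter $K/d$ [2]. Sahu et al. [3] emphasize that compression enters non-convex convergence bounds through the total squared quantization error, which is our criterion. They minimize it over sparsifiers for a fixed input sequence, leaving out the feedback dynamics. EF21-SGDM [4] and EControl [5] compress differences from a running estimate, and Edin et al. [6] design predictors with adaptive coefficients. To our knowledge, none of this work identifies the best predictor for Top-$K$.

Our closest technical antecedents are in remote estimation. The constant $1/6$ is that of threshold sampling of one Brownian motion [7], [8]. Ornee and Sun [9] derive source-dependent thresholds for several Gauss–Markov sources, with the estimator fixed and the scheduler free. Here the roles are reversed. The use of rearrangement to handle arbitrary estimators comes from Hajek, Mitzel and Yang [10] and Lipsa and Martins [11], who treat one source. Vasconcelos et al. [12] prove joint optimality of largest-deviation scheduling and mean estimation for several sources that are independent over time.

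Vilk, Assaf and Meerson [13] use a hydrodynamic description to find the steady state of identical Brownian particles when the farthest is repeatedly reset. This corresponds to Top-$K$ with error-feedback and equal noise levels, without momentum or prediction. Our analysis covers unequal noise levels, which is where the choice of predictor matters.

### B. Contributions

We use the independent Gaussian gradient model of [1, Sec. IV-B], extended to allow unequal noise levels and a nonzero true gradient. First, we prove lower bounds that apply to every predictor and every objective. Without error-feedback, they show that the linear predictor of [1] cannot be improved in the original zero-mean, equal-variance model.

Second, with error-feedback, we find the asymptotic error of both Est-$K$ and the best predictor. These results concern the *sparse regime*: long runs, $K/d\to0$, fixed momentum, noise levels in a fixed positive range, and a negligible true gradient. The two errors differ by the factor $\sigma_{\rm rms}^2/\sigma_{\rm avg}^2$. Table I gives a summary.

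**Table I.** Mean squared quantization error per component under independent Gaussian noise and a constant learning rate.

| Error-feedback | Predictor | Error | Conditions |
|---|---|---|---|
| No | Linear | Minimal among all predictors | Equal noise levels, $\nabla f=0$ |
| Yes | None or Est-$K$ | $(1+o(1))\,\sigma_{\rm rms}^2d/(6K)$ | Sparse regime |
| Yes | Probing (Alg. 1) | $(1+o(1))\,\sigma_{\rm avg}^2d/(6K)$ | Sparse regime, known noise levels |
| Yes | Any | At least $(1-o(1))\,\sigma_{\rm avg}^2d/(6K)$ | Sparse regime, but any $\nabla f$ |

### C. Outline

Sec. II describes the system. Secs. III and IV treat systems without and with error-feedback, and Sec. V gives the matching asymptotics. We conclude in Sec. VI. App. A contains two lemmas, and App. B the proofs of the theorems.

### D. Notation

We write $x[k]$ for the $k$th entry of $x$, $\|x\|$ for its Euclidean norm, and $[d]=\{1,\dots,d\}$. The vector $x_{\setminus J}$ is $x$ with the entries in $J$ set to zero. Throughout, $1\le K<d$ and $\rho=K/d$.

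## II. System model

### A. Worker-side operations

We use the system of [1] with a constant learning rate. We fix one worker and omit its index. Given the stochastic gradient $g_t$ and momentum parameter $\beta\in[0,1)$, the worker computes

$$
\begin{aligned}
v_t&=\beta v_{t-1}+(1-\beta)g_t,\\
r_t&=v_t\ \text{ without error-feedback},\qquad r_t=v_t+e_{t-1}\ \text{ with it},\\
u_t&=r_t-\hat r_t,\qquad \tilde u_t=Q(u_t),\qquad e_t=u_t-\tilde u_t,\qquad \tilde r_t=\tilde u_t+\hat r_t,
\end{aligned}\tag{1}
$$

starting from $v_{-1}=e_{-1}=0$. The Top-$K$ quantizer $Q$ keeps the $K$ entries of largest magnitude. We call these components *selected* and denote their index set by $J_t$.

A *predictor* is any rule that computes $\hat r_t$ from $\tilde r_0,\dots,\tilde r_{t-1}$ and a random seed shared with the master. Seeds are independent of each other and of the gradient noise. The rule may depend on the objective and on all model parameters.

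### B. Master-side operations

The master receives $\tilde u_t$ and runs a copy of each worker's predictor to recover $\tilde r_t$. The parameter vector $w_t$ is updated by subtracting the learning rate times the average of these reconstructions. As in [1], a message is charged $H_b(\rho)+32\rho$ bits per component, where $H_b$ is the binary entropy function.

### C. Gradient model and performance measure

For a differentiable objective $f$, we assume throughout that

$$
g_t=\nabla f(w_t)+\xi_t,\qquad \xi_t[k]\sim\mathcal N(0,\sigma_k^2),\quad\sigma_k>0,
$$

with noise independent across components, iterations and workers. The synthetic experiment of [1] has $\nabla f=0$ and $\sigma_k=1$. Define

$$
\sigma_{\rm avg}=\frac1d\sum_k\sigma_k,\qquad
\sigma_{\rm rms}^2=\frac1d\sum_k\sigma_k^2,\qquad
D_T=\frac1{dT}\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2 .
$$

We call $D_T$ the *distortion*.

## III. Systems without error-feedback

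The linear predictor of [1] is $\hat r_{t+1}=\beta\tilde r_t$, with $\hat r_0=0$. It gives $u_t=\beta e_{t-1}+(1-\beta)g_t$. Let $e_t^\circ$ denote its quantization error when $\nabla f=0$.

**Theorem 1.** *Consider the system without error-feedback, with all $\sigma_k$ equal. For every objective, every predictor, and all $d,K,\beta,t$,*

$$
\mathbb E\|e_t\|^2\ge\mathbb E\|e_t^\circ\|^2. \tag{2}
$$

*For every objective, the linear predictor satisfies*

$$
\sqrt{\mathbb E\|e_t\|^2}\le\sqrt{\mathbb E\|e_t^\circ\|^2}
+(1-\beta)\sum_{s=0}^t\beta^{t-s}\sqrt{\mathbb E\|\nabla f(w_s)\|^2}. \tag{3}
$$

With equal noise levels, the linear predictor is thus exactly optimal at every iteration when $\nabla f=0$. For other objectives, its root-mean-square error exceeds the optimum by at most a moving average of the size of the true gradient.

## IV. Systems with error-feedback

We first recall Est-$K$ in closed form [1, Alg. 1 and Table III]. Suppose that the last two selections of component $k$ before iteration $t$ occurred at $s'<s$, with $s'=-1$ if there has been only one. Then

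$$
\hat r_t[k]=\frac{\beta^{t-s}}{s-s'}\sum_{j=s'+1}^{s}v_j[k]. \tag{4}
$$

Up to and including the first selection of $k$, the prediction is zero.

### A. A lower bound for every predictor

**Theorem 2.** *With error-feedback, for every objective, every predictor, and all $d,K,\beta,T$,*

$$
\sqrt{D_T}\ \ge\
\left[\frac{\sigma_{\rm avg}^2}{6\rho}\Big(1-\frac1{\rho T}\Big)-\frac{\sigma_{\rm rms}^2}{2}\right]_+^{1/2}
-\frac{\beta\,\sigma_{\rm rms}}{\sqrt{1-\beta^2}}. \tag{5}
$$

*The bound also holds with $\rho$ replaced by any larger number.*

Momentum appears only in the last term, which stays bounded as $\rho\to0$.

### B. An illustrative example that motivates probing

The following calculation is only motivation. Consider a Brownian motion of variance rate $\sigma_k^2$ that is reset to zero whenever its magnitude reaches $\ell_k$. It is reset at rate $\sigma_k^2/\ell_k^2$, and its long-run mean square is $\ell_k^2/6$ [7]. If $d$ such processes share $K$ resets per unit time, then

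$$
\sum_k\frac{\sigma_k^2}{\ell_k^2}=K. \tag{6}
$$

Top-$K$ applies one threshold to all components, and (6) suggests that this threshold is $\sigma_{\rm rms}/\sqrt\rho$. However, by Cauchy–Schwarz, $\sum_k\ell_k^2$ is minimized subject to (6) by

$$
\ell_k=\sqrt{\sigma_k\sigma_{\rm avg}/\rho}. \tag{7}
$$

Quiet components should therefore be sent at lower thresholds than noisy ones.

### C. Designing the probing predictor

A predictor cannot alter $Q$, but it can add an artificial error to a quiet component. If that component is already large, the extra error pushes it into the top $K$, and it is reconstructed exactly. Otherwise the predictor removes the extra error in the next iteration. We call this a *probe*.

Alg. 1 probes each component once every $1/(2\sqrt\rho)$ iterations on average. This is frequent compared with the selections of that component, yet rare enough to add little distortion.

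> **Algorithm 1: The probing predictor** (for $\rho\le1/4$)
>
> **Initialize:** take $\ell_k$ from (7), and set $\ell_{\max}=\max_k\ell_k$ and $\bar o_{-1}=0$.
>
> **In iteration $t$:**
> 1. Using the shared seed, draw independent $\zeta_t[k]$, equal to $+1$ or $-1$ with probability $\sqrt\rho$ each and to $0$ otherwise.
> 2. Set $o_t[k]=\zeta_t[k](\ell_{\max}-\ell_k)$ and output $\hat r_t=\bar o_{t-1}-o_t$.
> 3. Recover $J_t$ as the support of $\tilde r_t-\hat r_t$, and store $\bar o_t=(o_t)_{\setminus J_t}$.

## V. Distortion analysis

A sequence of systems is in the *sparse regime* if the following conditions hold.

- The numbers $\beta\in[0,1)$ and $\sigma_{\min}>0$ are fixed, and $\sigma_{\min}\le\sigma_k\le1$ for all $k$. The upper bound is a normalization.
- $\rho\to0$ and $\rho T\to\infty$.
- Every entry of $\nabla f$ is bounded in magnitude by a number $\mu$ with $\mu^2/\rho\to0$.

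The last condition says that noise dominates what a component accumulates between selections. We do not require $K$ to grow.

**Theorem 3.** *Consider the system with error-feedback in the sparse regime.*

*(i) With Est-$K$, and also with $\hat r_t=0$, we have $D_T=(1+o(1))\,\sigma_{\rm rms}^2/(6\rho)$.*

*(ii) With the probing predictor, we have $D_T=(1+o(1))\,\sigma_{\rm avg}^2/(6\rho)$.*

The main obstacle is that components could synchronize and make the Top-$K$ threshold oscillate, which would invalidate the calculation in Sec. IV-B. Lemma 2 lets us exclude this. It shows that no resetting policy can make a Brownian motion's first passages to $\pm L$ occur at a rate above $\sigma^2/L^2$, even briefly.

**Corollary 1.** *With error-feedback in the sparse regime,*

$$
\inf_{\text{predictors}}D_T=(1+o(1))\frac{\sigma_{\rm avg}^2\,d}{6K},
\qquad
\frac{D_T(\text{Est-}K)}{\inf_{\text{predictors}}D_T}=(1+o(1))\,\Gamma,
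\quad\text{where }\Gamma=\frac{\sigma_{\rm rms}^2}{\sigma_{\rm avg}^2}.
$$

*If also $K\to\infty$, then $(1+o(1))\Gamma$ is the largest factor by which a change of predictor can lower the bit rate of Sec. II-B while matching the distortion of Est-$K$.*

With equal noise levels $\Gamma=1$, so prediction gives no first-order gain. If a fraction $p$ of the components have noise level $1$ and the rest have level $p$, then $\Gamma\ge1/(4p)$. The possible improvement over Est-$K$ is therefore unbounded across noise profiles. For $p=0.01$ the factor is about $25.5$.

## VI. Conclusions and future work

Under independent Gaussian noise, we have identified the best predictor for Top-$K$ in two settings. Without error-feedback, and for zero-mean gradients of equal variance, it is the linear predictor. With error-feedback in the sparse regime, the entire first-order gain comes from changing which components are selected, and probing attains that gain.

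These results concern distortion. They do not contradict the savings at equal test accuracy measured in [1], which involve real gradients and a finite compression ratio. Persistent gradient means and correlation between components give a predictor further structure to use. Finding the optimum in those cases remains open, as does the error-feedback case in which $K/d$ is comparable to $1-\beta$. We have not tested probing on neural networks.

## Appendix A. Two lemmas

### A. What a predictor can know

We give the predictor extra information. Let $\mathcal F_{-1}$ be generated by all seeds and all noise of the other workers. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$, the set $J_t$, and the histories $\xi_0[k],\dots,\xi_t[k]$ for $k\in J_t$. Define

$$
X_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\xi_s\ \text{ without error-feedback},\qquad
X_t=\sum_{s\le t}(1-\beta^{t-s+1})\xi_s\ \text{ with it}.
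$$

With error-feedback, (1) gives $u_t=\sum_{s\le t}v_s-\sum_{s<t}\tilde r_s-\hat r_t$. In either system, induction shows that $w_t$, $\hat r_t$ and $X_t-u_t$ are $\mathcal F_{t-1}$-measurable, and that $\tilde r_t$ and $X_t-e_t$ are $\mathcal F_t$-measurable.

Fix $\alpha\in[0,1]$ and let $x_t=\sum_{s\le t}\alpha^{t-s}\xi_s$. Using regular conditional distributions, put

$$
C_{t,k}(b)=\sup\{\mathbb P(x_t[k]\in A\mid\mathcal F_t):\ \mathrm{Leb}(A)\le2b\},\qquad b\ge0.
$$

Given $\mathcal F_t$, let $Z_t$ have independent symmetric entries with $\mathbb P(|Z_t[k]|\le b\mid\mathcal F_t)=C_{t,k}(b)$. Thus $Z_t[k]=0$ for $k\in J_t$. For other $k$, its density is the symmetric decreasing rearrangement of the conditional density of $x_t[k]$. Set $Z_{-1}=0$.

Call $\Phi:\mathbb R^d\to[0,\infty]$ *monotone* if it is a measurable, coordinatewise nondecreasing function of the magnitudes of the entries. With $\xi$ a fresh noise vector, define

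$$
\mathcal T\Phi(z)=\mathbb E\min_{|J|=K}\Phi\big((\alpha z+\xi)_{\setminus J}\big).
$$

**Lemma 1.** *For every predictor, every monotone $\Phi$, and every $\mathcal F_t$-measurable vector $c$,*

$$
\mathbb E\Phi(x_t-c)\ \ge\ \mathbb E\Phi(Z_t)\ \ge\ \mathbb E\,\mathcal T\Phi(Z_{t-1}).
$$

*Proof.* We first show by induction that the $d$ noise histories are independent given $\mathcal F_t$. Suppose this holds at $t-1$. Appending the fresh noise $\xi_t$ preserves independence. Given $\mathcal F_{t-1}$, each $u_t[k]$ is a function of the $k$th history and has a density, so there are almost surely no ties.

Now fix the histories in a set $J$ of size $K$, and let $\vartheta=\min_{k\in J}|u_t[k]|$. The event $J_t=J$ is the product event $\bigcap_{k\notin J}\{|u_t[k]|<\vartheta\}$. Hence, given $\mathcal F_t$, the unselected histories remain independent, each being conditioned only on $|u_t[k]|<\vartheta$.

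Since $\mathbb P(|x_t[k]-c[k]|\le b\mid\mathcal F_t)\le C_{t,k}(b)$, each $|x_t[k]-c[k]|$ stochastically dominates $|Z_t[k]|$. Conditional independence gives the first inequality.

For the second we use Riesz's rearrangement inequality [14, Thm. 3.7]. It states that, for nonnegative integrable functions, $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when each function is replaced by its symmetric decreasing rearrangement. Let $G_k$ be the distribution function of $|\alpha Z_{t-1}[k]+\xi[k]|$ given $\mathcal F_{t-1}$. The Gaussian density is its own rearrangement, so

$$
\mathbb P(x_t[k]\in A\mid\mathcal F_{t-1})\le G_k(b)\quad\text{whenever }\mathrm{Leb}(A)\le2b. \tag{8}
$$

If $\alpha x_{t-1}[k]$ is conditionally constant, (8) follows directly from the shape of the Gaussian density.

Let $R_k$ be the distribution function of $|u_t[k]|$ given $\mathcal F_{t-1}$. Set $U_k=R_k(|u_t[k]|)$ and $Y[k]=G_k^{-1}(U_k)$. Given $\mathcal F_{t-1}$, the $U_k$ are independent and uniform, so $Y$ is distributed as the vector of magnitudes of $\alpha Z_{t-1}+\xi$.

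Given $\mathcal F_t$, the $U_k$ with $k\notin J_t$ are independent and uniform on $[0,q_k]$, where $q_k=R_k(\vartheta)$. By (8), for these $k$,

$$
C_{t,k}(b)\le\min\{1,G_k(b)/q_k\}=\mathbb P(Y[k]\le b\mid\mathcal F_t).
$$

Stochastic domination and conditional independence now give

$$
\mathbb E\Phi(Z_t)\ge\mathbb E\Phi(Y_{\setminus J_t})\ge\mathbb E\min_{|J|=K}\Phi(Y_{\setminus J})=\mathbb E\,\mathcal T\Phi(Z_{t-1}).\qquad\blacksquare
$$

### B. How fast a reset Brownian motion can reach a level

Let $W$ be a Brownian motion of variance rate $\sigma^2$ with respect to some filtration. Divide a bounded time interval into *cycles* by finitely many stopping times. In a cycle that starts at $s$, the *arrival* is the first time $t$ at which $|W(t)-W(s)|=L$, if there is one.

**Lemma 2.** *Let $\psi\ge0$ be smooth and compactly supported, and put $\nu=\sigma^2/L^2$. Then*

$$
\sum_{\text{arrivals }\tau}\psi(\tau)\le\nu\int\psi+\mathcal M,
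$$

*where $\mathcal M$ is a stochastic integral with respect to $W$. It satisfies $\mathbb E\mathcal M^2\le C\int(\nu\psi^2+\nu^{-1}\psi'^2)$ for an absolute constant $C$.*

*Proof.* By scaling, assume $\sigma=L=1$. Let $\hat\psi$ be the Fourier transform of $\psi$. For $|z|\le1$, with $q^2=-2i\omega$, define

$$
V(t,z)=\frac1{2\pi}\int\hat\psi(\omega)e^{i\omega t}\,\frac{\cosh(qz)-1}{\cosh q-1}\,d\omega .
$$

For real $\omega$, the fraction has only a removable singularity at $0$. It and its first two $z$-derivatives are $O(1+|\omega|)$, uniformly in $|z|\le1$. Thus $V$ is $C^{1,2}$, with $V(t,0)=0$ and $V(t,\pm1)=\psi(t)$. We need two positivity properties.

First, the fraction equals $\sinh^2(q|z|/2)/\sinh^2(q/2)$. Start a standard Brownian motion at $|z|/2$ and let $\tau$ be its exit time from $(0,1/2)$. The classical exit formula is

$$
\mathbb E\big[e^{-q^2\tau/2};\ \text{exit at }1/2\big]=\frac{\sinh(q|z|/2)}{\sinh(q/2)},\qquad \operatorname{Re}q^2\ge0 .
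$$

Taking two independent copies gives

$$
V(t,z)=\mathbb E\big[\psi(t+\tau_1+\tau_2);\ \text{both exit at }1/2\big]\ge0 .
$$

Second, applying $\partial_t+\frac12\partial_z^2$ to $V$ replaces the fraction by

$$
\frac{q^2/2}{\cosh q-1}=\left(\frac{q/2}{\sinh(q/2)}\right)^2=\prod_{n\ge1}\Big(1-\frac{i\omega}{2\pi^2n^2}\Big)^{-2}.
$$

This is the characteristic function of a convergent sum $S$ of independent exponential variables, a law studied in [15]. Hence

$$
(\partial_t+\tfrac12\partial_z^2)V(t,z)=\bar\psi(t):=\mathbb E\psi(t+S)\ge0,\qquad \int\bar\psi=\int\psi .
$$

In each cycle, apply Itô's formula to $V(t,W(t)-W(s))$ from $s$ until the arrival or the end of the cycle, whichever comes first. The initial value is $0$. The final value is $\psi(\tau)$ if there is an arrival at $\tau$, and is nonnegative otherwise. The time intervals are disjoint, so the drift terms sum to at most $\int\bar\psi$. This proves the inequality, with $\mathcal M$ the sum of the stochastic integrals.

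Finally, $\partial_zV(t,0)=0$. By Itô's isometry, Cauchy–Schwarz and Plancherel's identity,

$$
\mathbb E\mathcal M^2\le\int\sup_z|\partial_zV|^2dt\le\int\!\!\int_{-1}^1|\partial_z^2V|^2\,dz\,dt\le C\int(\psi^2+\psi'^2).\qquad\blacksquare
$$

## Appendix B. Proofs of analytical results

### A. Proof of Theorem 1

Take $\alpha=\beta$ in Lemma 1. Since $|\beta z+\xi[k]|$ is stochastically nondecreasing in $|z|$, the operator $\mathcal T$ preserves monotonicity. With equal noise levels it also preserves invariance under permutations. For a function with both properties, the minimum defining $\mathcal T$ is attained by deleting the $K$ largest magnitudes.

On such functions, $\mathcal T$ is therefore the transition operator of the Markov chain $e_t^\circ/(1-\beta)$. For any predictor, $x_t-e_t/(1-\beta)$ is $\mathcal F_t$-measurable. Iterating Lemma 1 from $\Phi(z)=\|z\|^2$ gives

$$
\frac{\mathbb E\|e_t\|^2}{(1-\beta)^2}\ge\mathcal T^{t+1}\Phi(0)=\frac{\mathbb E\|e_t^\circ\|^2}{(1-\beta)^2},
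$$

which is (2).

For (3), let $\mathrm{dist}(x,y)=\min_\Pi\|x-\Pi y\|$, the minimum being over signed permutations. This is the Euclidean distance between the sorted vectors of magnitudes. The map $x\mapsto x-Q(x)$ deletes the first $K$ sorted entries, so it does not increase dist.

Let $e_t$ be the error of the linear predictor. Starting from $e'_{-1}=0$, choose $\Pi_t$ attaining $\mathrm{dist}(e_{t-1},e'_{t-1})$, and set

$$
u'_t=\beta\Pi_te'_{t-1}+(1-\beta)\xi_t,\qquad e'_t=u'_t-Q(u'_t).
$$

The noise $\xi_t$ is independent of the past, and its law is invariant under signed permutations. Thus the sorted magnitudes of $e'_t$ and $e_t^\circ$ have the same law. Moreover,

$$
\mathrm{dist}(e_t,e'_t)\le\beta\,\mathrm{dist}(e_{t-1},e'_{t-1})+(1-\beta)\|\nabla f(w_t)\|.
$$

Unrolling this recursion and applying Minkowski's inequality proves (3). ∎

### B. Proof of Theorem 2

We use only $K\le\rho d$, which also proves the last sentence of the theorem. Take $\alpha=1$ and $\ell_k$ from (7). Define

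$$
\kappa=\frac{\sigma_{\rm avg}^2}{6\rho^2},\qquad
h_k(z)=\kappa-\frac{(\ell_k^2-z^2)_+^2}{6\sigma_k^2},\qquad
H(z)=\sum_kh_k(z[k]).
$$

Each $h_k$ increases from $0$ to $\kappa$ as $|z|$ grows. It has a Lipschitz derivative, and $\frac12\sigma_k^2h_k''(z)\ge\ell_k^2/3-z^2$ almost everywhere. Itô's formula over one unit of time gives

$$
\mathbb Eh_k(z+\xi[k])\ge h_k(z)+\ell_k^2/3-z^2-\sigma_k^2/2 .
$$

Setting $K$ entries to zero lowers $H$ by at most $\rho d\kappa$. Since $\sum_k\ell_k^2=d\sigma_{\rm avg}^2/\rho$,

$$
\mathcal TH(z)\ge H(z)-\|z\|^2+d\left(\frac{\sigma_{\rm avg}^2}{6\rho}-\frac{\sigma_{\rm rms}^2}2\right).
$$

Apply the second inequality of Lemma 1 to $H$ and sum over $t$. Using $H(0)=0$ and $H\le d\kappa$, we obtain

$$
\frac1{dT}\sum_{t=0}^{T-1}\mathbb E\|Z_t\|^2\ge\frac{\sigma_{\rm avg}^2}{6\rho}-\frac{\sigma_{\rm rms}^2}2-\frac\kappa T. \tag{9}
$$

The first inequality of Lemma 1, with $c=X_t-e_t$, gives

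$$
\mathbb E\|Z_t\|^2\le\mathbb E\Big\|e_t+\sum_{s\le t}\beta^{t-s+1}\xi_s\Big\|^2 .
$$

The sum on the right has mean squared norm at most $d\sigma_{\rm rms}^2\beta^2/(1-\beta^2)$. Minkowski's inequality and (9) yield (5). ∎

### C. Proof of Theorem 3

Put $\Lambda=\rho^{-1/2}$, so that $d=K\Lambda^2$. In case (i) let $\ell_k=\sigma_{\rm rms}\Lambda$, and in case (ii) use (7). Both choices satisfy (6) and $\sigma_{\min}\Lambda\le\ell_k\le\Lambda$. It suffices to show that

$$
D_T=\frac1{6d}\sum_k\ell_k^2+o(\Lambda^2). \tag{10}
$$

Constants $C$ depend only on $\beta$ and $\sigma_{\min}$. Since $\mu\Lambda\to0$, we may assume $\mu\Lambda\le1$.

**Step 1: Reduction to random walks with resets.** Write all three predictors as $\hat r_t=\phi_t+\bar o_{t-1}-o_t$. Here $\phi_t$ is given by (4) for Est-$K$ and is zero otherwise, and $o_t=\bar o_t=0$ except for probing. In every case $\phi_{t+1}[k]=\beta\phi_t[k]$ for $k\notin J_t$. Define

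$$
a_t=u_t-o_t,\qquad z_t=e_t-\bar o_t+\frac{\beta v_t-\phi_{t+1}}{1-\beta},\qquad y_t=z_{t-1}+g_t,
$$

so that $z_{-1}=0$. Substitution in (1) gives $y_t=a_t+\beta(v_t-\phi_t)/(1-\beta)$. Let

$$
\delta_t[k]=\frac{|v_t[k]|+|\phi_t[k]|+|\phi_{t+1}[k]|}{1-\beta}.
$$

Then

$$
|y_t[k]-a_t[k]|\le\delta_t[k],\qquad z_t[k]=y_t[k]\ \ (k\notin J_t),\qquad |z_t[k]|\le\delta_t[k]\ \ (k\in J_t). \tag{11}
$$

The true gradient contributes at most $\mu$ to any average of entries $v_j[k]$. The noise part of a sum of $n$ fixed consecutive entries has coefficients in $[0,1]$ that total at most $n$. The noise part of their average is thus Gaussian with variance at most $1/n$. Summing over the possible pairs $(s',s)$ in (4), the noise part of $\phi_t[k]$ has sixth moment at most $15\sum_{j,n\ge1}\beta^{6j}n^{-3}$. Consequently,

$$
\mathbb E\,\delta_t[k]^6\le C,\qquad \mathbb E\sum_{k\in J_t}\delta_t[k]^2\le CK^{2/3}d^{1/3}=o(K\Lambda^2), \tag{12}
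$$

where the second bound follows from Hölder's inequality.

**Step 2: Moment bounds.** Let

$$
M_t=\frac1d\,\mathbb E\sum_kz_t[k]^6,\qquad M'_t=\frac1d\,\mathbb E\sum_ky_t[k]^6,\qquad S_t=\frac1d\,\mathbb E\sum_{k\in J_t}y_t[k]^6 .
$$

Expanding $(z_{t-1}[k]+g_t[k])^6$ and using (11) and (12) gives

$$
M'_t\le M_{t-1}+C(\mu M_{t-1}^{5/6}+M_{t-1}^{2/3}+1),\qquad M_t\le M'_t-S_t+C. \tag{13}
$$

Top-$K$ ensures that $\sum_{k\in J_t}u_t[k]^6\ge\rho\sum_ku_t[k]^6$. Also, $|u_t[k]-y_t[k]|\le\Lambda+\delta_t[k]$. Two uses of $(x+y)^6\le32(x^6+y^6)$ give $S_t\ge2^{-10}\rho M'_t-C\Lambda^4$.

If $M_{t-1}\le A\Lambda^6$ with $A\ge1$, these inequalities imply

$$
M_t\le A\Lambda^6-(2^{-10}A-CA^{5/6})\Lambda^4 .
$$

For a sufficiently large constant $A$, induction gives $M_t\le A\Lambda^6$ for all $t$. Summing (13) then gives $T^{-1}\sum_tS_t\le C\Lambda^4$.

Define a *random selection* $(t,k)$ by drawing $t$ uniformly from $\{0,\dots,T-1\}$ and then $k$ uniformly from $J_t$. For $R=|y_t[k]|/\ell_k$, we have shown that

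$$
\mathbb ER^6\le C. \tag{14}
$$

**Step 3: Large scores have priority.** Define the *score* of component $k$ in iteration $t$ as $(|a_t[k]|-\ell_k)/\Lambda$. Let $F(\lambda)$ be the limit superior, along the sequence of systems, of the probability that a random selection has score above $\lambda$. Call an iteration *$\lambda$-busy* if at least $\rho^{1/4}d$ components have score above $\lambda$. We claim that

$$
\limsup\ \frac1T\,\mathbb E\,\#\{\lambda\text{-busy iterations}\}\le F(\lambda). \tag{15}
$$

In case (i), Top-$K$ selects the $K$ highest scores. In a busy iteration all of them exceed $\lambda$, which gives (15).

In case (ii), every component satisfies

$$
|u_t[k]|\le\ell_{\max}+|a_t[k]|-\ell_k ,
$$

with equality if it is probed with the sign of $a_t[k]$. If at least $K$ components with score above $\lambda$ are probed in this way, every selected component therefore has score above $\lambda$. The vector $\zeta_t$ is independent of $a_t$. In a busy iteration, the number of such probes is thus conditionally binomial with mean at least $K\rho^{-1/4}$. By Chebyshev's inequality it is at least $K$ with probability $1-O(\rho^{1/4})$. This proves (15).

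**Step 4: Selections do not overshoot.** We show that $F(\lambda)=0$ for every $\lambda>0$. Fix $0<\epsilon<\min(\lambda,1)$ and $0<\theta<1$.

Realize $\xi_t[k]=W_k(t)-W_k(t-1)$ with independent Brownian motions of variance rates $\sigma_k^2$. Use their joint filtration, with all seeds and the noise of other workers known initially. The selection times of $k$ are stopping times that divide $[-1,T-1]$ into cycles. At each integer $t$ in a cycle $(s,s']$, (11) gives

$$
\big|a_t[k]-(W_k(t)-W_k(s))\big|\le\delta_t[k]+\delta_s[k]+\mu(t-s), \tag{16}
$$

where $\delta_{-1}=0$. Call the cycle *good* if the right side is at most $\epsilon\Lambda$ throughout.

A cycle that is not good either has length above $\epsilon\Lambda/(3\mu)$ or has $\delta_t[k]>\epsilon\Lambda/3$ for some $t\in[s,s']$. Each pair $(t,k)$ belongs to at most two closed cycles. By (12), the expected total number of cycles that are not good is at most

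$$
\frac{3\mu dT}{\epsilon\Lambda}+\frac{CdT}{(\epsilon\Lambda)^6}=o(KT). \tag{17}
$$

Consider arrivals at the levels $L_k=\ell_k+\lambda\Lambda\ge(1+\lambda)\ell_k$. A good cycle that ends in a selection with score above $\lambda+\epsilon$ contains an arrival, by (16). It therefore suffices to count arrivals.

Partition time into windows of $N=\lceil\theta/\rho\rceil$ iterations, so that $KN\ge\theta d$. For each window choose a smooth $0\le\psi\le1$ that equals $1$ on it, with $\int\psi\le(1+\epsilon)N$ and $\int\psi'^2\le C/(\epsilon N)$. Let $A_k$ be the number of arrivals of component $k$ in the window. Lemma 2 and (6) give

$$
\sum_kA_k\le\frac{1+\epsilon}{(1+\lambda)^2}KN+\sum_k\mathcal M_k,\qquad
\mathbb E\mathcal M_k^2+\mathbb EA_k^2\le\frac C{\epsilon\theta}. \tag{18}
$$

The $\mathcal M_k$ are integrals against independent Brownian motions, so they are orthogonal. Since $d\to\infty$, we have $\mathbb E|\sum_k\mathcal M_k|\le C\sqrt{d/(\epsilon\theta)}=o(KN)$. In particular, the first window contributes $o(KT)$ arrivals in expectation.

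In any later window, call an arrival of $k$ *regular* if its cycle is good and $W_k$ oscillates by at most $\epsilon\Lambda$ over this window and the preceding one. By the Brownian maximal inequality, the oscillation condition fails with probability at most $2e^{-\epsilon^2/(32\theta)}$ once $\rho\le\theta$. By Cauchy–Schwarz, (17) and (18), the expected number of arrivals that are not regular is at most

$$
\Big(C\epsilon^{-1/2}\theta^{-3/2}e^{-\epsilon^2/(64\theta)}+o(1)\Big)KT. \tag{19}
$$

Since $L_k>\epsilon\Lambda$, the cycle of a regular arrival began before the preceding window. Each component thus has at most one regular arrival per window. By (16), that component has score at least $\lambda-2\epsilon$ throughout the preceding window.

It follows that either a window has fewer than $\rho^{1/4}d=o(KN)$ regular arrivals, or every iteration of the preceding window is $(\lambda-3\epsilon)$-busy. Use (18) for windows of the second kind, and sum over windows. Together with (15), (17) and (19), this yields

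$$
F(\lambda+\epsilon)\le\frac{1+\epsilon}{(1+\lambda)^2}F(\lambda-3\epsilon)+C\epsilon^{-1/2}\theta^{-3/2}e^{-\epsilon^2/(64\theta)} .
$$

Let $\theta\to0$ and then $\epsilon\to0$. At each continuity point $\lambda>0$ of $F$, we obtain $F(\lambda)\le(1+\lambda)^{-2}F(\lambda)$, and hence $F(\lambda)=0$. Since $F$ is nonincreasing, it vanishes on all of $(0,\infty)$.

By (11) and (12), it follows that $\mathbb P(R>1+\lambda)\to0$ for every $\lambda>0$.

**Step 5: Two balance equations.** First consider $\mathbb E\sum_kz_t[k]^2/\ell_k^2$. By Step 2 it is $O(d)=o(KT)$. Adding $g_t$ increases it by $K+O(K\mu\Lambda)=K+o(K)$, using (6). The resets remove $\mathbb E\sum_{k\in J_t}y_t[k]^2/\ell_k^2$ and, by (12), add $o(K)$. Summing over $t$ and dividing by $KT$ shows that $\mathbb ER^2\to1$.

Step 4 and (14) give $\mathbb E(R^2-1)_+\to0$. Hence $R\to1$ in probability, and another use of (14) gives

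$$
\mathbb E\big[R^2|R^2-1|\big]\to0. \tag{20}
$$

Next let $p_k(z)=(z^4-\ell_k^2z^2)/\sigma_k^2$. The Gaussian moments give

$$
\mathbb E\,p_k(z+\xi[k])=p_k(z)+6z^2-\ell_k^2+3\sigma_k^2 .
$$

The quantity $d^{-1}\mathbb E\sum_kp_k(z_t[k])$ is $O(\Lambda^4)=o(T\Lambda^2)$. Adding $g_t$ changes it by

$$
\frac6d\,\mathbb E\|z_{t-1}\|^2-\frac1d\sum_k\ell_k^2+O(1+\mu\Lambda^3),
$$

where the last term is $o(\Lambda^2)$.

The resets replace $p_k(y_t[k])$ by $p_k(z_t[k])$ for $k\in J_t$. On average over $t$, the removed terms contribute at most $C\rho\Lambda^4\,\mathbb E[R^2|R^2-1|]$ in magnitude. This is $o(\Lambda^2)$ by (20). The inserted terms contribute at most $Cd^{-1}\mathbb E\sum_{k\in J_t}(\delta_t[k]^4+\Lambda^2\delta_t[k]^2)$, which is $o(\Lambda^2)$ by (12). Summing over $t$ gives

$$
\frac1{dT}\sum_{t=0}^{T-1}\mathbb E\|z_t\|^2=\frac1{6d}\sum_k\ell_k^2+o(\Lambda^2).
$$

Finally, $|e_t[k]-z_t[k]|\le|o_t[k]|+\delta_t[k]$ and $\mathbb E\,o_t[k]^2\le2\sqrt\rho\,\Lambda^2$. Thus $d^{-1}\mathbb E\|e_t-z_t\|^2=o(\Lambda^2)$, and Minkowski's inequality proves (10). ∎

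### D. Proof of Corollary 1

In the sparse regime, (5) gives $D_T\ge(1-o(1))\sigma_{\rm avg}^2/(6\rho)$ uniformly over predictors. Together with Theorem 3, this proves both displayed statements.

Now suppose $K\to\infty$, fix $0<\epsilon<1$, and note that $1\le\Gamma\le\sigma_{\min}^{-2}$. By Theorem 3, probing with $\lceil(1+\epsilon)K/\Gamma\rceil$ selections per iteration eventually has smaller distortion than Est-$K$ with $K$. By Theorem 2, applied with $(1-\epsilon)\rho/\Gamma$ in place of $\rho$, every predictor using at most $(1-\epsilon)K/\Gamma$ selections eventually has larger distortion. Since $H_b(\rho)+32\rho=(1+o(1))\rho\log_2(1/\rho)$ and $\epsilon$ is arbitrary, the statement about bit rates follows. ∎
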